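# The potential reduction method on a Hilbert space can converge weakly but not strongly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a continuous linear program in $L_2$ whose unique solution repels the potential reduction method in norm. The program has two unknown functions, a bounded feasible set, a strictly feasible point, and data of any prescribed finite order of smoothness. For any fixed potential parameter, no choice of starting point, nonnegative step lengths and valid lower bounds gives an infinite sequence of interior iterates converging strongly to the solution. Yet every nonterminating run converges weakly if the line search is exact, the parameter exceeds six and the optimal value is known. A run never terminates if the second starting function is nonconstant. For problems with box bounds, an interior point and a unique solution, we also show that strict complementarity makes the central path converge strongly. Unless every minimizing sequence converges strongly, one generic additional constraint destroys strong convergence of the path.

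## 1 Introduction

In continuous time control and scheduling the unknown is a function, and an algorithm should approximate this function as well as the optimal cost. The difference between weak and strong convergence then matters, since weakly convergent controls may go on oscillating with undiminished amplitude. In this paper we show that an interior point method can create such oscillations on a linear problem whose only solution is constant.

Ye's potential reduction method [14] was carried over to semi-infinite programs by Todd [9], and Tunçel and Todd [10] obtained iteration bounds for some classes of such programs. Faybusovich and Moore [3] treated Hilbert space problems with finitely many constraints. Lim and Moore [8] allowed both a Hilbert space variable and a continuum of constraints, with continuous linear programming (CLP) as their application. Under a uniformity assumption on the discretized problems they obtain weak convergence of the iterates. They obtain strong convergence when the discretized solutions also converge. Later work in function space includes that of Weiser [13], which uses second order coercivity, and of Azmi and De Marchi [1].

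Failures of other kinds are known in finite dimensions. Vanderbei [11] showed that semi-infinite affine scaling can approach a nonoptimal point, and Bolte and Pauwels [2] constructed a barrier whose central path oscillates between different solutions. The results closest to ours are those of Güler [4] for the proximal point method and Hundal [6] for alternating projections, where convergence is weak but not strong. Those two methods never increase the distance to a solution. We know of no earlier example of this kind for an interior point method.

Our main result, Theorem 5.1, gives a CLP with a ball of fixed radius around its solution, in which every Newton step increases a slack that vanishes at the solution. Any infinite run whose cost tends to the optimum must therefore lie outside this ball infinitely often, however close it starts and whatever its step lengths. We prove that the cost does tend to the optimum under exact line search, with a large enough potential parameter and suitable lower bounds. Two general theorems on the central path explain the mechanism. The example does not contradict [8], whose standing assumptions turn out to force finite dimension. It shows that the strong convergence theorem of [8] cannot be extended to CLP.

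## 2 Continuous LP and the Potential Function

The problem in [8] has constraints $\langle a_i(\eta),x\rangle\le b_i(\eta)$, for finitely many $i$ and all $\eta\in[0,1]$, on a closed subspace $X$ of a Hilbert space. Its standing assumptions have the following consequence.

**Proposition 2.1** *If the $a_i$ are norm continuous, the $b_i$ are continuous, some point satisfies all constraints strictly, and the feasible set is bounded, then $X$ is finite-dimensional.*

*Proof:* The map $d\mapsto(\langle a_i(\cdot),d\rangle)_i$ is compact into the continuous functions, by the Arzelà–Ascoli theorem. The slacks at a strictly feasible point $x^0$ are at least some $\sigma>0$. If the image of $d$ has supremum norm at most $\sigma$, then $x^0+d$ is feasible, so $\|d\|$ is at most the diameter of the feasible set. A compact operator which is bounded below has a finite-dimensional domain. ∎

An infinite-dimensional theory with strictly feasible points must thus give up continuity or boundedness. We keep boundedness and work in $H=L_2^n[0,1]$. The other choice is considered in Corollary 5.1. Our problem is

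$$(CLP)\begin{cases}\langle c,x\rangle\to\min\\ \int_0^1a_i(\eta,t)'x(t)\,dt\le b_i(\eta),& i=1,\dots,l\\ 0\le x_j(\eta)\le1,& j=1,\dots,n\end{cases}$$

for almost all $\eta\in[0,1]$, where $c$, $a_i$ and $b_i$ are Lipschitz. This is a case of the CLP in [8, Section 5], without the differential equation and initial conditions that are added there.

There are $m=l+2n$ families of constraints. Let $T=\{1,\dots,m\}\times[0,1]$, with Lebesgue measure $|\cdot|$ of total mass $m$. Integrals with no stated domain are over $T$. Write the slack as $s(x)=b-Ax$, where $A:H\to L_2(T)$ is bounded. Fix $S\ge1$ such that $s(x)\le S$ for all feasible $x$. The dual problem is

$$(D)\qquad -\int by\to\max,\qquad c+A^*y=0,\quad y\ge0,\quad y\in L_1(T).$$

An *interior point* will mean a Lipschitz function $x$ with $\min s(x)>0$. We assume throughout:

**Assumption 2.1** *There is an interior point.*

**Assumption 2.2** *The optimal solution $x^*$ is unique.*

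Let $z^*=\langle c,x^*\rangle$, $s^*=s(x^*)$ and $G(x)=\langle c,x\rangle-z^*$. These assumptions imply $c\ne0$, so $G>0$ at interior points. The feasible set is weakly compact. Hence, for feasible $x^k$,

$$G(x^k)\to0\iff x^k\rightharpoonup x^*.\tag{1}$$

For $\rho>0$ and a lower bound $z\le z^*$, the potential function is

$$\phi(x,z)=\rho\ln(\langle c,x\rangle-z)+F(x),\qquad F(x)=-\int\ln s(x)\ge-m\ln S.$$

## 3 Algorithm

Let $x$ be an interior point, $s=s(x)$ and $\tau=\rho/(\langle c,x\rangle-z)$. The Hessian $Q=A^*s^{-2}A$ of $F$ is bounded, and $Q\succeq I$ because of the bounds on $x$. The search direction of [8] is a positive multiple of

$$h=h(x,z)=-Q^{-1}(\tau c+A^*s^{-1}).$$

Put

$$u=-\frac{Ah}{s},\qquad y=\frac{1-u}{s}.$$

Then $s(x+\beta h)=s(1+\beta u)$, $\|h\|\le\|u\|_2$ and $\tau c+A^*y=0$. Consequently

$$\int y\,\big(s(x')-s(x)\big)=\tau\langle c,x'-x\rangle\qquad\text{for all }x'\in H.\tag{2}$$

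Taking $x'=x+h$ gives

$$\|u\|_2^2=\int u-\tau\langle c,h\rangle.\tag{3}$$

**Lemma 3.1** *Let $r(t)=\tau c(t)+\sum_{i=1}^l\int_0^1y_i(\eta)a_i(\eta,t)\,d\eta$. Then, pointwise,*

$$h_j=\frac{x_j^{-1}-(1-x_j)^{-1}-r_j}{x_j^{-2}+(1-x_j)^{-2}}.\tag{4}$$

*The functions $h$ and $u$ are Lipschitz, and $|y|\le4+3|r_j|$ on the two families which bound $x_j$.*

*Proof:* On these two families $y$ equals

$$y_-=x_j^{-1}-h_jx_j^{-2},\qquad y_+=(1-x_j)^{-1}+h_j(1-x_j)^{-2}.$$

The equation $\tau c+A^*y=0$ says $y_--y_+=r_j$, which is (4). Since $r$ is Lipschitz, so are $h$ and $u$.

With $\sigma=\min(x_j,1-x_j)$, equation (4) gives $|h_j|\le\sigma+\sigma^2|r_j|$. Thus $|u|\le1+|r_j|$ on both families. One of the two slacks is at least $1/2$, so one of $|y_\pm|$ is at most $4+2|r_j|$. The other exceeds it by at most $|r_j|$. ∎

If $h\ne0$, then $u$ takes negative values. The point $x+\beta h$, $\beta\geq0$, is then interior exactly when $\beta<\bar\beta=-1/\min u$.

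**Lemma 3.2** *Let $h\neq0$. Unless $z=z^*$ and $x+\bar\beta h=x^*$, the function $\beta\mapsto\phi(x+\beta h,z)$ is increasing near $\bar\beta$, and so attains its minimum in $[0,\bar\beta)$.*

*Proof:* Its derivative for $0<\beta<\bar\beta$ is

$$\frac{\rho\langle c,h\rangle}{\langle c,x+\beta h\rangle-z}+\frac1\beta\left(\int\frac1{1+\beta u}-m\right).$$

Outside the excluded case, the first term is bounded. The nonnegative Lipschitz function $1+\bar\beta u$ has a zero, so its reciprocal is not integrable. By Fatou's lemma the second term tends to $+\infty$ as $\beta\uparrow\bar\beta$. ∎

We turn to the lower bound. Let $y^-=\max(-y,0)$. Equation (2) with $x'=x^*$ shows that

$$\zeta(x,z):=\langle c,x\rangle-\frac1\tau\left(\int(1-u)+S\int y^-\right)\le z^*.\tag{5}$$

When $y\ge0$, this is the usual bound given by the dual feasible point $y/\tau$. We state the algorithm with tolerance zero, and allow any update which returns a valid bound.

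**Algorithm (CLP):**

```
x^0 an interior point;  z^0 ≤ z*;  k = 0;
repeat
    h^k = h(x^k, z^k);
    if φ(x^k + βh^k, z^k) has no minimizer on [0, β̄) then stop;
    x^{k+1} = x^k + β_k h^k, where β_k is such a minimizer;
    choose z^{k+1} with z^k ≤ z^{k+1} ≤ z*;
    k = k + 1
```

If $h^k=0$ we take $\beta_k=0$. By Lemma 3.2 the algorithm stops only when the search ray ends exactly at $x^*$. By (4), if the data and $x^0$ have a given number of continuous derivatives, then so do all the iterates.

## 4 Convergence results

We first prove weak convergence under the following condition, which we shall verify in the example.

**Assumption 4.1** *For all $\epsilon>0$ and $L<\infty$, the slacks $s_1,\dots,s_l$ are uniformly bounded away from zero on the interior points with $G(x)\ge\epsilon$ and $F(x)\le L$.*

**Theorem 4.1** *Let Assumption 4.1 hold and let $\rho>m$. Suppose that Algorithm (CLP) does not stop, and that either $z^k\to z^*$ or $z^{k+1}\ge\zeta(x^k,z^k)$ for all $k$. Then $x^k\rightharpoonup x^*$.*

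*Proof:* The numbers $\phi_k=\phi(x^k,z^k)$ are nonincreasing. Suppose that $G(x^k)\ge\epsilon>0$ for all $k$ in an infinite set $\mathcal K$. Then $\phi_k\ge\rho\ln\epsilon-m\ln S$ on $\mathcal K$, and hence for all $k$. Therefore $\phi_k-\phi_{k+1}\to0$.

For $k\in\mathcal K$ we have $\tau\le\rho/\epsilon$ and $F(x^k)\le\phi_0-\rho\ln\epsilon$. By (3),

$$\|h\|\le\|u\|_2\le\sqrt m+\tau\|c\|.$$

Assumption 4.1 now bounds $y_1,\dots,y_l$ uniformly, and so it bounds $r$. By Lemma 3.1 and $u=1-sy$, there is $C\ge1$ such that $|y|,|u|\le C$ for all $k\in\mathcal K$.

Take $\beta=1/(2C)$. Concavity of the logarithm, the inequality $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$, and (3) give

$$\phi_{k+1}-\phi_k\le\beta\tau\langle c,h\rangle-\beta\int u+\beta^2\|u\|_2^2=-\beta(1-\beta)\|u\|_2^2.$$

Thus $\|u\|_2\to0$ along $\mathcal K$. Since $y<0$ only where $u>1$, we also have $\int y^-\le C\|u\|_2^2\to0$. By (5), along $\mathcal K$,

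$$\zeta(x^k,z^k)-z^k=(\langle c,x^k\rangle-z^k)\left(1-\frac{m+o(1)}\rho\right),$$

which has lower limit at least $\epsilon(1-m/\rho)>0$. Under either hypothesis on the bounds, however, $\zeta(x^k,z^k)\le\lim_jz^j$. The upper limit of the left side is therefore at most zero. This contradiction shows that $G(x^k)\to0$, and (1) applies. ∎

The first hypothesis on the bounds holds for every valid update if $z^0=z^*$. The second can be met without knowing $z^*$. We make no claim that the particular update (ZP) of [8] satisfies either when $z^0<z^*$.

To see what can obstruct strong convergence, we examine the central path. On the feasible set, $F$ is convex and, by Fatou's lemma, lower semicontinuous. It is strictly convex where it is finite. So $\langle c,x\rangle/\mu+F(x)$ has a unique minimizer $x(\mu)$ for each $\mu>0$.

**Lemma 4.1** *For every feasible $x'$,*

$$\int\frac{s(x')}{s(x(\mu))}\le m+\frac{G(x')-G(x(\mu))}\mu.\tag{6}$$

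*In particular $G(x(\mu))\le m\mu$, and $x(\mu)\rightharpoonup x^*$ as $\mu\to0$.*

*Proof:* Let $R=s(x')/s(x(\mu))$. Comparison of $x(\mu)$ with $x(\mu)+\beta(x'-x(\mu))$ gives

$$\int\beta^{-1}\ln(1+\beta(R-1))\le\langle c,x'-x(\mu)\rangle/\mu.$$

For $\beta\le1/2$ the integrand is bounded below, and it increases to $R-1$ as $\beta\downarrow0$. This proves (6). For the last statement take $x'=x^*$ and use (1). ∎

Call a measurable function $y^*\ge0$ a *multiplier* if $\int y^*s(x)\le G(x)$ for all feasible $x$. Every dual feasible point with value $z^*$ is a multiplier. The next proof passes from weak to strong convergence by strict convexity, an idea developed by Visintin [12].

**Theorem 4.2** *Let $y^*$ be a multiplier and $Z=\{s^*=0,\ y^*=0\}\subseteq T$. Then*

$$\limsup_{\mu\to0}\|x(\mu)-x^*\|^2\le|Z|/2.$$

*In particular, the central path converges strongly under strict complementarity, that is, if $|Z|=0$.*

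*Proof:* Let $\lambda=\liminf_{\mu\to0}G(x(\mu))/\mu$, attained along $\mu_k\to0$, and put $y_k=\mu_k/s(x(\mu_k))$. By (6),

$$\int y_ks(x')\le m\mu_k+G(x')\qquad\text{for all feasible }x'.$$

Taking $x'$ interior shows that $(y_k)$ is bounded in $L_1$. Komlós' theorem [7] states that an $L_1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere to an integrable function. Pass to such a subsequence, with means $\tilde y_k\to\bar y$. By Fatou's lemma, $\bar y$ is a multiplier.

Any multiplier $\hat y$ satisfies $\int\hat y/y_k\le G(x(\mu_k))/\mu_k$. Convexity of the reciprocal gives $\limsup\int\hat y/\tilde y_k\le\lambda$, and so

$$\int_{\{\hat y>0\}}\hat y/\bar y\le\lambda.$$

With $\hat y=y^*$, this shows that $\bar y>0$ almost everywhere on $\{y^*>0\}$. With $\hat y=\bar y$, it then shows that $\lambda\ge|\{y^*>0\}|$. Write $s=s(x(\mu))$. From (6) with $x'=x^*$,

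$$\limsup_{\mu\to0}\int s^*/s\le m-\lambda\le|\{s^*>0\}|+|Z|.$$

Let $B=\{s^*>\epsilon\}$. Weak convergence gives $\int_Bs/s^*\to|B|$. Hence

$$\limsup_{\mu\to0}\int_B\frac{(s-s^*)^2}{ss^*}=\limsup_{\mu\to0}\int_B\left(\frac s{s^*}+\frac{s^*}s-2\right)\le|Z|+|\{0<s^*\le\epsilon\}|.$$

It also gives $\limsup\int_{T\setminus B}(s+s^*)\le2m\epsilon$. On the $2n$ families of bounds we have $s,s^*\le1$, and the integral of $(s-s^*)^2$ over them is $2\|x(\mu)-x^*\|^2$. Add the two estimates and let $\epsilon\to0$. ∎

A finite linear program always has a strictly complementary solution. Here, one further constraint can destroy strong convergence without changing the solution. For $g\in H$, let $(CLP_g)$ be (CLP) with the additional constraint $\langle g,x-x^*\rangle\ge0$, counted as a family which is constant in $\eta$. If $\langle g,x-x^*\rangle>0$ for some feasible $x$, its central path $x_g(\mu)$ exists. Lemma 4.1 then holds with $m+1$ in place of $m$, since its proof uses no smoothness.

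**Theorem 4.3** *Either every feasible sequence with $G(x^k)\to0$ converges strongly, or, for all $g$ in a dense $G_\delta$ subset of $H$, the path $x_g(\mu)$ exists and converges to $x^*$ weakly but not strongly.*

*Proof:* If the first alternative fails, there is $\theta>0$ such that for each $\mu>0$ some feasible $x_\mu$ has $G(x_\mu)\le\mu$ and $\|x_\mu-x^*\|\ge\theta$. Let $d_\mu$ be the unit vector along $x_\mu-x^*$, and put $\theta'=\theta/(4m+8)$. Define the continuous seminorm

$$\omega_\mu(g)=\sup\{|\langle g,x-x^*\rangle|: x\text{ feasible for (CLP)},\ G(x)\le(m+1)\mu\}.$$

By (1), $\omega_\mu(g)\to0$ as $\mu\to0$, for each $g$.

Let $U_k$ be the set of $g$ such that $\omega_\mu(g-\epsilon d_\mu)<\epsilon\theta'$ for some $\epsilon>0$ and $\mu<1/k$. This set is open. It is dense because, for any $g_0$ and $\epsilon>0$, it contains $g_0+\epsilon d_\mu$ when $\mu$ is small.

Take $g\in U_k$, with its $\epsilon$ and $\mu$. Then $\langle g,x_\mu-x^*\rangle\ge\epsilon\theta/2$, so the central path exists. Put $x=x_g(\mu)$. Lemma 4.1 gives $G(x)\le(m+1)\mu$ and, with $x'=x_\mu$,

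$$2\epsilon\theta'\le\frac{\langle g,x_\mu-x^*\rangle}{m+2}\le\langle g,x-x^*\rangle\le\epsilon\|x-x^*\|+\epsilon\theta'.$$

Thus $\|x_g(\mu)-x^*\|\ge\theta'$ for some $\mu<1/k$. By Baire's theorem, $\bigcap_kU_k$ is the required set. ∎

Theorem 4.3 does not settle the behaviour of the algorithm, whose iterates need not stay near the central path. For that we must control the Newton direction at every interior point near $x^*$, including points extremely close to the boundary.

## 5 Example

Fix an integer $p\ge3$. The unknown is $x=(\tfrac12+\xi,\,v)$. We regard $\xi$ as the input of a chain of $p$ integrators, with output

$$w_\xi(t)=\int_0^t\frac{(t-t')^{p-1}}{(p-1)!}\,\xi(t')\,dt'.$$

The grid $I_N=\{j2^{-N}:j=1,\dots,2^N\}$ divides $[0,1]$ into $2^N$ *cells*. We need a standard interpolation estimate.

**Lemma 5.1** *There is $C_p\ge1$ such that, for bounded $\xi$, $2^N\ge p$ and $\alpha\in\{1,\infty\}$,*

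$$\|w_\xi\|_\alpha\le C_p\left(\max_{I_N}|w_\xi|+2^{-pN}\|\xi\|_\alpha\right).$$

*Proof:* Enclose each cell in an interval $J$ made of $p$ consecutive cells. On $J$, the function $w_\xi$ differs from its Taylor polynomial of degree $p-1$ by at most $|J|^{p-1}\int_J|\xi|$. This polynomial is bounded on $J$ by a constant, depending only on $p$, times its largest modulus at the right endpoints of the $p$ cells. Hence

$$\sup_J|w_\xi|\le C\left(\max_{I_N}|w_\xi|+2^{-(p-1)N}\int_J|\xi|\right).$$

This gives the case $\alpha=\infty$. For $\alpha=1$, multiply by $2^{-N}$ and sum over the cells. Almost every point is counted at most $2p$ times. ∎

Let $\Lambda=\max(4^p,4C_p)$ and $\bar v=\int_0^1v\,dt$. The example is

$$(E)\begin{cases}\bar v\to\min\\ \int_0^1w_\xi(t)\,dt\ge0\\ |w_\xi(q)|\le\Lambda^N\bar v,\qquad q\in I_N,\ N=1,2,\dots\\ |\xi|\le\frac12,\quad0\le v\le1.\end{cases}$$

We put it in the form (CLP) with $l=n=2$, so that $m=6$. The first family is constant in $\eta$:

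$$s_1(x)=\int_0^1w_\xi\,dt=\langle g,\xi\rangle,\qquad g(t)=\frac{(1-t)^p}{p!}.$$

For the second, divide $[2^{-N-1},2^{-N}]$ into equal intervals $J_{N,q}$, one for each $q\in I_N$. Fix a $C^\infty$ function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and mean zero, which equals $1$ on one interval and $-1$ on another. Let $\psi_{N,q}$ be its affinely rescaled copy on $J_{N,q}$, and set

$$s_2(\eta,x)=\bar v-\sum_{N\ge1}\sum_{q\in I_N}\Lambda^{-N}\psi_{N,q}(\eta)\,w_\xi(q).\tag{7}$$

At most one term of the sum is nonzero at each $\eta$, and $s_2=\bar v$ on $[\frac12,1]$.

**Lemma 5.2** *The data of (E) are of class $C^{p-2}$, and Assumptions 2.1, 2.2 and 4.1 hold. The solution is $x^*=(\frac12,0)$, and $G(x)=\bar v$.*

*Proof:* The kernel of $w_\xi(q)$ is $(q-t)_+^{p-1}/(p-1)!$. The terms of level $N$ in (7) therefore contribute data of $C^{p-2}$ norm $O(4^{(p-2)N}\Lambda^{-N})$, which is summable. The point $\xi=\frac14$, $v=\frac12$ is interior. The point $x^*$ is feasible with cost zero. If $\bar v=0$ at a feasible point, then $v=0$ and $w_\xi$ vanishes on a dense set, so $\xi=0$.

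Now let $\bar v\ge\epsilon$ and $F(x)\le L$. Since $|w_\xi|\le1$, we have $s_2\ge\epsilon/2$ outside the finitely many $J_{N,q}$ with $\Lambda^{-N}>\epsilon/2$. On each of these, $s_2$ takes its minimum throughout one of the two subintervals where $\psi_{N,q}=\pm1$. Also $s_1$ is constant. The nonnegative function $\ln(S/s)$ has integral at most $L+m\ln S$, so all these minima are bounded away from zero. ∎

For $0<\Gamma<1$, let $N=N(\Gamma)$ be the least positive integer with $2^{-pN}\le\Lambda^N\Gamma$, and put $e=e(\Gamma)=2^{-pN}$. Then

$$e\le\Lambda^N\Gamma<2^p\Lambda e,\tag{8}$$

and $N\to\infty$ as $\Gamma\to0$. The next two lemmas show that, at cost $\Gamma$, inputs of small norm give $s_1=o(e)$, whereas an oscillation on the scale of the cells gives $s_1$ of order $e$.

**Lemma 5.3** *For every $\kappa>0$ there is $\delta>0$ with the following property. If $0<\Gamma\le\delta$, $x$ is feasible, $G(x)\le\Gamma$ and $\|\xi\|_2\le\delta$, then $s_1(x)\le\kappa\,e(\Gamma)$.*

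*Proof:* Let $j\ge0$ and $2^{N-j}\ge p$. Lemma 5.1 on the grid $I_{N-j}$, feasibility and (8) give

$$s_1(x)\le C_p\left(\Lambda^{N-j}\Gamma+2^{pj}e\|\xi\|_1\right)\le C_p\,e\left(2^p\Lambda^{1-j}+2^{pj}\delta\right).$$

Choose $j$ large, and then $\delta$ small. ∎

The oscillation must avoid the set where the bounds on $\xi$ are nearly active. It must also leave unchanged the constraints of levels up to $N$, any of which may be nearly active.

**Lemma 5.4** *There is $c_p>0$ with the following property. Let $N\ge1$, $e=2^{-pN}$, and let $\Omega\subseteq[0,1]$ have measure at least $\frac12$. Then some function $f$ which vanishes outside $\Omega$ satisfies*

$$\|f\|_2\le1,\qquad w_f=0\text{ on }I_N,\qquad\|w_f\|_\infty\le e,\qquad\langle g,f\rangle\ge c_pe.$$

*If $\Omega=[0,1]$, then also $|f|\le\frac12$.*

*Proof:* On each cell $D$, let $\pi_D$ be a best approximation to $g$ in $L_2(D\cap\Omega)$ by polynomials of degree less than $p$. Put $f=(g-\pi_D)/e$ on $D\cap\Omega$, and $f=0$ outside $\Omega$. Comparison with a Taylor polynomial gives $\int_Df^2\le|D|$. Hence $\|f\|_2\le1$ and $\int_D|f|\le|D|$.

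On each cell, $f$ is orthogonal to all polynomials of degree less than $p$. Complete cells therefore contribute nothing to the integral defining $w_f(t)$. It follows that $w_f=0$ on $I_N$ and $|w_f|\le|D|^{p-1}|D|=e$. Orthogonality also gives $\langle g,f\rangle=e\|f\|_2^2$.

The polynomial $g-\pi_D$ has degree $p$ and leading coefficient $\pm1/p!$. Remove from $D$ the points within $|D|/(8p)$ of the real part of one of its roots. This removes at most a quarter of $D$, and $|g-\pi_D|\ge e(8p)^{-p}/p!$ on the remainder. Thus $|f|\ge(8p)^{-p}/p!$ on a set of measure at least $\frac14$. We may take $c_p=\frac14(8p)^{-2p}/(p!)^2$.

If $\Omega=[0,1]$, then $g-\pi_D$ is a multiple of the Legendre polynomial of $D$. All its roots lie in $D$, so $|f|\le1/p!$. ∎

We can now prove the main result.

**Theorem 5.1** *For every $\rho>0$ there is $\delta>0$, depending only on $p$ and $\rho$, such that the following hold for (E).*

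*(i) If $x$ is an interior point, $\|x-x^*\|\le\delta$ and $z\le z^*$, then*

$$s_1\big(x+\beta h(x,z)\big)\ge(1+\beta/2)\,s_1(x)\qquad\text{for all }\beta\ge0.$$

*(ii) Let $x^{k+1}=x^k+\beta_kh(x^k,z^k)$ be an infinite sequence of interior points, with arbitrary $\beta_k\ge0$ and $z^k\le z^*$. If $G(x^k)\to0$, then $\|x^k-x^*\|>\delta$ for infinitely many $k$. In particular, no such sequence converges strongly to $x^*$.*

*(iii) Let $\rho>6$, and let the lower bounds satisfy either hypothesis of Theorem 4.1. Every run of Algorithm (CLP) which does not stop converges to $x^*$ weakly but not strongly. A run does not stop if $v^0$ is nonconstant.*

*Proof:* (i) We show that $u_1$, which is constant in $\eta$, is at least $\frac12$.

On $[\frac12,1]$ we have $s_2=G(x)$, so $u_2=\langle c,h\rangle/G(x)$ there. Hence $|\langle c,h\rangle|\le\sqrt2\,G(x)\|u\|_2$. Since $\tau G(x)\le\rho$, equation (3) gives $\|u\|_2\le\sqrt6+\sqrt2\rho$. Therefore

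$$\|1-u\|_2\le M:=2\sqrt6+\sqrt2\rho.\tag{9}$$

Take $\Gamma=G(x)$, with $N$ and $e$ as in (8). Note that $\Gamma\le\|x-x^*\|\le\delta$. For small $\delta$ we have $2^N\ge p$, and the set $\Omega=\{|\xi|\le\frac14\}$ has measure at least $\frac12$. Let $f$ be given by Lemma 5.4, and put

$$d=(f,0),\qquad\chi=\frac{s(x+d)-s(x)}{s(x)}.$$

We estimate $\chi$ on every family except the first.

- On the bounds for $v$, $\chi=0$.
- On each bound for $\xi$, $|\chi|\le4|f|$, because the slack is at least $\frac14$ on $\Omega$.
- On the second family, $\chi=0$ except on the intervals $J_{N',q}$ with $N'>N$, because $w_f$ vanishes on $I_N$ and the grids are nested.

For the remaining intervals, Lemma 5.1 and (8) give

$$\|w_\xi\|_\infty\le C_p(\Lambda^N\Gamma+e)\le2C_p\Lambda^N\Gamma.$$

So on $J_{N',q}$ with $N'>N$ we have $s_2\ge\Gamma-2C_p\Gamma/\Lambda\ge\Gamma/2$. The change in $s_2$ there is at most $\Lambda^{-N-1}e\le\Gamma/\Lambda$, and hence $|\chi|\le1$. Altogether, the $L_2$ norm of $\chi$ outside the first family is at most $\sqrt{33}<6$.

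Since $\langle c,d\rangle=0$, equation (2) says that $\int(1-u)\chi=0$. On the first family, $\chi=\langle g,f\rangle/s_1(x)\ge c_pe/s_1(x)$. By (9) and the Cauchy–Schwarz inequality,

$$|1-u_1|\le\frac{6M}{c_p}\cdot\frac{s_1(x)}e.$$

Lemma 5.3 with $\kappa=c_p/(12M)$ makes the right side at most $\frac12$.

(ii) If $G(x^k)\to0$, then $s_1(x^k)\to s_1(x^*)=0$ by (1). If $\|x^k-x^*\|\le\delta$ for all $k\ge k_0$, then (i) gives $s_1(x^k)\ge s_1(x^{k_0})>0$ for all $k\ge k_0$. These statements are incompatible.

(iii) The first assertion follows from Lemma 5.2, Theorem 4.1 and (ii). For the second, note that the cost and the integral constraints involve $v$ only through $\bar v$. Thus $r_2$ in Lemma 3.1 is a constant. By (4), $h_2=R(v)$ for a rational function $R$ with $R(0)=0$ and $R'(0)=1$. For every $\beta\ge0$, the rational function $a\mapsto a+\beta R(a)$ is therefore nonconstant.

If $v$ is continuous and nonconstant, its range is a nondegenerate interval, so $v+\beta h_2$ is again nonconstant. Hence the search ray misses $x^*$, and the next iterate exists by Lemma 3.2 and has the same property. Induction completes the proof. ∎

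Convergence of discretized solutions, which is the extra hypothesis for strong convergence in [8], is no protection here. Restrict $x$ to be constant on the cells of $I_N$, and keep only the grid constraints of levels up to $N$. The resulting finite LP has the unique solution $x^*$, because $w_\xi=0$ on $I_N$ forces $\xi=0$ one cell after another.

In [8, Section 5] the derivative of $x$ is made part of the variable, which amounts to using the norm of the Sobolev space $W^{1,2}$. In that norm all constraint functionals depend continuously on $\eta$, and the feasible set is unbounded. The iterates are unchanged, since $h$ is Lipschitz and minimizes a quadratic model which does not involve the norm. In this setting even weak convergence is lost.

**Corollary 5.1** *The infinite runs in Theorem 5.1(iii) are unbounded in $W^{1,2}$, and so do not converge weakly in that space.*

*Proof:* Bounded subsets of $W^{1,2}[0,1]$ are relatively compact in $L_2$. A bounded run would therefore converge strongly in $L_2$. ∎

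The example also applies to primal-dual methods which keep to a wide neighbourhood of the central path, whatever their search directions. The comparison of slacks in the proof is the one used by Güler and Ye [5] for finite problems.

**Corollary 5.2** *For (E), $\liminf_{\mu\to0}\|x(\mu)-x^*\|>0$. Likewise, let $x^k$ and $y^k$ be primal and dual feasible, with positive duality gaps $\Gamma_k=\int y^ks(x^k)\to0$. If $y^ks(x^k)\ge\theta\Gamma_k/6$ almost everywhere for a fixed $\theta>0$, then $\liminf_k\|x^k-x^*\|>0$.*

*Proof:* For a primal-dual pair with gap $\Gamma$ we have $G(x)\le\Gamma$. Any feasible $x'$ with $G(x')\le\Gamma$ satisfies

$$\int y\,s(x')=\Gamma+\langle c,x'-x\rangle\le2\Gamma.$$

Keeping only the first family gives $s_1(x)\ge\theta s_1(x')/12$. By Lemma 4.1 the same conclusions hold for $x=x(\mu)$, with $\Gamma=6\mu$ and $\theta=1$.

For small $\Gamma$, take $f$ from Lemma 5.4 with $N=N(\Gamma)$ and $\Omega=[0,1]$. By (8), the point $x'=(\frac12+f,\Gamma)$ is feasible. Hence $s_1(x)\ge\theta c_pe/12$. Lemma 5.3 with $\kappa=\theta c_p/24$ now bounds $\|\xi\|_2$ away from zero for all small $\Gamma$. ∎

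Finally, let $y^*=\frac12$ on the family (7) and on the bound $v\ge0$, and let $y^*=0$ elsewhere. This is a multiplier, since $\psi$ has mean zero. Strict complementarity thus fails in (E) only for the scalar constraint $s_1\ge0$. Deleting that constraint leaves the solution unchanged and, by Theorem 4.2, restores strong convergence of the central path.
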